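# Updating a Chromy sample: the trade-off between spread and overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chromy's sequential algorithm spreads a sample of size $n$ so that, in any interval of the list, the number of selected units is within $2$ of its expectation. We ask how much of such a sample can be kept when the inclusion probabilities are revised. A revision of bounded total size may force the replacement of a positive fraction of the sample, however the two selections are coordinated. More generally, we consider all procedures with a bounded design effect and an error of at most $D\ge2$ on every interval. We prove that the best worst-case number of replacements per unit of displaced probability has exact order $n^{1/(\lfloor D\rfloor-1)}$. This order is attained by a one-pass version of Chromy's algorithm, in which the random start is renewed on nested blocks.

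## 1 Introduction

The algorithm of Chromy (1979) selects an unequal probability sample while reading the frame once. Chauvet (2019) showed that it induces the same design as ordered pivotal sampling (Deville and Tillé, 1998; Chauvet, 2012). He also showed that the number of units selected at any step is a rounding of the cumulated inclusion probabilities. The sample is therefore evenly spread along the list.

In a repeated survey, units are born, die or change size, and one wishes to retain as much of the previous sample as possible. This problem goes back to Keyfitz (1951); see Causey et al. (1985) for its formulation as a transportation problem and Ernst (1999) for a review. Grafström and Matei (2018) proposed methods to coordinate spatially balanced samples. In computer science, the worst-case ratio between the change in the sample and the change in the probabilities is called the stretch. For samples of size $n$ from $N$ units, Chen et al. (2017) obtained a stretch $O(\log N)$ by rounding along a binary tree, and Naor et al. (2026) obtained $O(\log n)$. The work of Anari et al. (2026), completed by Cesari and Colomboni (2026), gives a stretch of at most $6$ for maximum entropy sampling. None of these guarantees comes with a bounded error on intervals: a binary tree which follows the list only ensures an error $O(\log N)$.

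We determine the price of a bounded error, a question which does not seem to have been considered. Chromy sampling has a stretch of order $n$, and no equally well-spread procedure with a bounded design effect does better. The optimal order drops to $n^{1/2}$ when the tolerated error reaches $3$, to $n^{1/3}$ when it reaches $4$, and so on. Exponents of this form are familiar from the maintenance of partial sums (Fredman, 1982), but our lower bound involves no model of computation and applies to arbitrary sampling designs.

Section 2 sets out the framework. Section 3 studies the updating of a Chromy sample, and Section 4 introduces nested Chromy sampling. The matching lower and upper bounds are stated in Section 5, and Section 6 discusses their scope. All proofs are deferred to the Appendix.

## 2 Notation and assumptions

Let $U=\{1,\ldots,N\}$ be an ordered list. We fix $f\in(0,1)$ and an integer $n$ with $1\le n\le fN/2$, and we let
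$$\mathcal P=\Big\{\pi\in[0,f]^N:\ \sum_{k\in U}\pi_k=n\Big\}.$$
Zero probabilities are allowed, so that births and deaths are covered. A *procedure* is a measurable map which assigns to each $\pi\in\mathcal P$ a design $p_\pi$ without replacement, of fixed size $n$, with inclusion probabilities $\pi$.

For a sample $S$ with membership indicators $I_k$, we write
$$V_k=\sum_{l\le k}\pi_l,\qquad C_k=\sum_{l\le k}I_l,\qquad e_k=C_k-V_k,\qquad k=0,\ldots,N.$$
The integer and fractional parts of $V_k$ are $V_k^I$ and $V_k^F$. The *discrepancy* of $S$ is $\max_k e_k-\min_k e_k$. It is the largest absolute difference, over all intervals of the list, between the number of selected units and its expectation.

For two designs $p$ and $p'$ of size $n$, let
$$W(p,p')=\min E|S\,\triangle\,S'|,$$
where the minimum is over all joint distributions with $S\sim p$ and $S'\sim p'$. Thus $W/2$ is the expected number of units replaced under the best coordination. Recall that $W$ is a jointly convex metric. The *stretch* of a procedure is
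$$L=\sup_{\pi\ne\pi'\in\mathcal P}\frac{W(p_\pi,p_{\pi'})}{\|\pi-\pi'\|_1}.\tag{2.1}$$
Since $E|I_k-I'_k|\ge|\pi_k-\pi'_k|$, we always have $L\ge1$.

As in Keyfitz's method, the joint distribution in (2.1) may depend on the pair $(\pi,\pi')$. The new sample is drawn conditionally on the old one, and this may be repeated along any fixed sequence of revisions. The stretch bounds quoted in Section 1 use the same random numbers for all $\pi$. That requirement is stronger, so our lower bounds apply to it as well.

We will use two assumptions on a procedure.

- **H1:** For every $\pi\in\mathcal P$, the discrepancy is almost surely at most $D$.
- **H2:** For every $\pi\in\mathcal P$ and every $z\in\mathbb R^N$,
$$\operatorname{Var}\Big(\sum_{k\in U}z_kI_k\Big)\le\Lambda\sum_{k\in U}\pi_kz_k^2.$$

Assumption (H1) is the requirement of spread. It forces $D\ge1$, because a unit with an arbitrarily small positive probability is sometimes selected.

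Since the sample size is fixed, (H2) means that the variance of any Horvitz-Thompson estimator is at most $\Lambda$ times the variance under sampling with replacement. It holds with $\Lambda=2$ under the Sen-Yates-Grundy conditions. It rules out systematic sampling, whose design effect may be of order $n$.

## 3 Chromy sampling

Let $\pi\in[0,1)^N$ have sum $n$. We call unit $k$ *cross-border* if $V_k^I=V_{k-1}^I+1$. Algorithm 1 describes Chromy's method through the variables $B_k=C_k-V_k^I\in\{0,1\}$. We write $Chr(\pi)$ for the resulting design.

> **Algorithm 1: Chromy sampling with parameter $\pi$**
>
> Start from $B_0=0$. For $k=1,\ldots,N$:
>
> 1. If $k$ is not cross-border, let $r_k(0)=(V_k^F-V_{k-1}^F)/(1-V_{k-1}^F)$ and $r_k(1)=1$.
> 2. If $k$ is cross-border, let $r_k(0)=0$ and $r_k(1)=V_k^F/V_{k-1}^F$.
> 3. Draw an independent uniform $u_k$ on $(0,1)$. Set $B_k=1\{u_k\le r_k(B_{k-1})\}$ and $I_k=V_k^I-V_{k-1}^I+B_k-B_{k-1}$.

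By induction, $\Pr(B_k=1)=V_k^F$. Hence $|e_k|<1$, and (H1) holds with $D=2$. Pivotal sampling never has a larger variance than sampling with replacement (Chauvet, 2017). By the equivalence in Chauvet (2019, Theorem 1), it follows that
$$\operatorname{Var}\Big(\sum_k z_kI_k\Big)\le\sum_k\pi_kz_k^2\quad\text{under }Chr(\pi).\tag{3.1}$$

Randomized Chromy sampling reads the list circularly, starting from unit $k$ with probability $\pi_k/n$. Any interval of the original list is an interval of the rotated list or the complement of one, and the inclusion probabilities do not depend on the start. This procedure therefore also satisfies (H1) with $D=2$ and (H2) with $\Lambda=1$.

The following example shows what a small revision may cost.

**Proposition 1.** *Let $1\le r<m$ be integers, $x=r/m$ and $N\ge mn+r$. Let $\pi$ give probability $1/m$ to the units $1,\ldots,mn$, and let $\pi'$ give probability $1/m$ to the units $r+1,\ldots,mn+r$. Then $\|\pi-\pi'\|_1=2x$, while*
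$$W\{Chr(\pi),Chr(\pi')\}=2x+2x(1-x)(n-1).$$

For instance, take a sample of $1{,}000$ units out of $20{,}000$, with ten deaths at the head of the list and ten births at its end. The inclusion probabilities alone call for $0.5$ replacements on average. Any coordination of the two Chromy samples makes at least $250.25$.

The reason is that the revision changes $V_k^F$ along the whole list. The next result bounds the cost of such changes. Its first part shows that shifting the cumulated probabilities by an integer is cheap, even over a long interval.

**Proposition 2.** *Let $\pi,\pi'\in[0,1)^N$ have sum $n$, and write $W=W\{Chr(\pi),Chr(\pi')\}$.*

*(i) Let $J$ be a union of $r$ intervals of $U$. If $\pi_k=\pi_k'$ and $V_k-V_k'\in\mathbb Z$ for all $k\notin J$, then*
$$W\le r+\sum_{k\in J}(\pi_k+\pi'_k).$$

*(ii) In all cases,*
$$W\le12\|\pi-\pi'\|_1+8\sum_{k\in U}\max(\pi_k,\pi'_k)\,|V_k-V_k'|.$$

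## 4 Nested Chromy sampling

Suppose that the axis $[0,n]$ of cumulated probabilities is cut into blocks, and that each block receives its own uniform random offset. If a revision moves a block by $\varepsilon$, we may subtract $\varepsilon$ from its offset, modulo $1$. The offset remains uniform, and the net shift is an integer. By Proposition 2, the sample then needs few changes, essentially near the ends of the block. With nested blocks, only a few blocks are involved in any one shift.

Random stratum boundaries are due to Fuller (1970), and the random start to Chromy (1979). Randomly shifted hierarchical grids are a standard device in geometric algorithms (e.g. Arora, 1998).

The method has an integer depth $d\ge1$ and a smoothing width
$$R\ge6d^2/(1-f).\tag{4.1}$$
Let $b=n^{1/d}$. Let $h(x)=3x^2-2x^3$ on $[0,1]$, with $h=0$ to the left and $h=1$ to the right. For an interval $A$ with endpoints $a<a'$, put
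$$\psi_A(x)=h\{(x-a)/R\}\,h\{(a'-x)/R\}.$$

> **Algorithm 2: Nested Chromy sampling with parameter $\pi$**
>
> 1. The root block, of level $d$, is $[0,n]$. For $j=d-1,\ldots,1$, each block of level $j+1$ draws its own $\omega$, uniform on $[0,b^j)$. Its children, of level $j$, are the intervals $[\omega+ib^j,\omega+(i+1)b^j)$, $i\in\mathbb Z$.
> 2. Each block $A$ other than the root draws $\theta_A$, uniform on $[-1/2,1/2)$. All draws in Steps 1 and 2 are independent.
> 3. Let $\Psi_A$ be the product of the functions $\psi$ of $A$ and of all its ancestors. Set
> $$\Phi=\sum_{A\ne\text{root}}\theta_A\Psi_A,\qquad\tilde\pi_k=\pi_k+\Phi(V_k)-\Phi(V_{k-1}).$$
> 4. Select the sample from $Chr(\tilde\pi)$.

The *support* $\bar A$ of a block is its intersection with all its ancestors, and $\Psi_A$ vanishes outside it. At each level, the supports partition $[0,n]$. Only the blocks whose support contains the current value $V_k$ need to be generated and stored. The method therefore decides on each unit when it is read, and takes $O(dN)$ operations. For $d=1$ it is Algorithm 1.

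## 5 Spread and overlap

We begin with the lower bounds, which hold for any procedure, sequential or not.

**Theorem 1.** *Consider a procedure satisfying (H1), with stretch $L$.*

*(i) If $D\ge2$ and (H2) holds, then $L\ge c\,n^{1/(\lfloor D\rfloor-1)}$, where $c>0$ depends only on $D$, $\Lambda$ and $f$.*

*(ii) Without (H2), we have $L\ge c'\,n^{1/\lfloor D\rfloor}$, where $c'>0$ depends only on $D$ and $f$.*

*(iii) Without (H2), we also have $(68L)^{8D+1}\ge f^2n/9$.*

In particular, any procedure with a bounded stretch has a worst-case discrepancy of order at least $\log n$. The next theorem gives the properties of Algorithm 2.

**Theorem 2.** *Under (4.1), nested Chromy sampling is well defined for every $\pi\in\mathcal P$. It has fixed size $n$ and inclusion probabilities $\pi$. Moreover:*

*(i) $|e_k|<(d+1)/2$ for all $k$, so that (H1) holds with $D=d+1$;*

*(ii) (H2) holds with $\Lambda=1+d^2/(2R)\le13/12$;*

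*(iii) $L\le328\,dR\,n^{1/d}$.*

Together, these results determine the trade-off. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants as $n\to\infty$, uniformly in $N\ge2n/f$.

**Theorem 3.** *Fix $f\in(0,1)$ and $\Lambda>1$.*

*(i) For every fixed real $D\ge2$, the infimum of the stretch over all procedures satisfying (H1) and (H2) is*
$$\asymp n^{1/(\lfloor D\rfloor-1)}.$$

*(ii) Chromy sampling and randomized Chromy sampling both have stretch $\asymp n$.*

*(iii) For $(\log n)^4\le\ell\le n$, the smallest $D$ compatible with a stretch of at most $\ell$ is $\asymp\log n/\log\ell$, whether or not (H2) is imposed.*

The optimal exponent is thus a step function of $D$. Tolerating a discrepancy of $2.99$ gives no improvement in order over Chromy sampling, while tolerating $3$ reduces the order from $n$ to $\sqrt n$. By Theorem 2(ii), this reduction needs only an arbitrarily small increase of the variance bound (3.1).

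## 6 Conclusion

We have determined how the cost of updating a sample depends on its spread along the list. The instability of Chromy sampling is shared by all procedures with the same spread and a bounded design effect. A single random start does not remove it, whereas renewing the start on nested blocks gives the optimal order for every fixed discrepancy.

These results concern worst-case orders of magnitude. The constants have not been optimized, and they do not establish a gain at moderate sample sizes. We leave open whether the upper bounds can be attained with permanent random numbers or under the Sen-Yates-Grundy conditions, and whether Theorem 1(ii) is sharp.

## Appendix A: Proof of Proposition 1

Cut the first $mn+r$ units into consecutive pieces $P_1,Q_1,\ldots,P_n,Q_n,P_{n+1}$, with $|P_i|=r$ and $|Q_i|=m-r$. The design $Chr(\pi)$ draws one uniform unit independently in each $P_i\cup Q_i$, and $Chr(\pi')$ does so in each $Q_i\cup P_{i+1}$.

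Let $\eta_i=|S\cap P_i|$. Then $\eta_1,\ldots,\eta_n$ are independent Bernoulli variables with mean $x$, and $\eta_{n+1}=0$. The sample $S$ has $1-\eta_i+\eta_{i+1}$ units in $Q_i\cup P_{i+1}$, where $S'$ has exactly one. Also, $S'$ has no unit in $P_1$. Hence, under any coupling,
$$|S\triangle S'|\ge\eta_1+\sum_{i=1}^n|\eta_{i+1}-\eta_i|.\tag{A.1}$$
The right-hand side has mean $2x+2x(1-x)(n-1)$.

To obtain equality, draw the $\eta_i$ and, independently, one uniform candidate in each piece. If $\eta_i=0$, both samples take the candidate of $Q_i$. If $\eta_i=1$, then $S$ takes that of $P_i$ and $S'$ takes that of $P_{i+1}$. Both samples have the required distributions, and (A.1) is an equality. ∎

## Appendix B: Proof of Proposition 2

Run Algorithm 1 for $\pi$ and $\pi'$ with the same variables $u_k$, and let $\Delta_k=B_k-B'_k$. Since $r_k(0)\le r_k(1)$, applying the same function $r_k$ to both chains gives
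$$\Delta_k\in\{0,\Delta_{k-1}\}.\tag{B.1}$$
If $k$ is cross-border for both vectors or for neither, then $I_k-I'_k=\Delta_k-\Delta_{k-1}$.

### B.1 Proof of (i)

For $k\notin J$, the two vectors have the same fractional parts at $k$ and at $k-1$. Unit $k$ is then of the same type for both, and $r_k=r'_k$. By (B.1), the samples differ in at most one unit in each maximal interval of $U\setminus J$. They do not differ in such an interval if it starts at unit $1$, and there are at most $r$ others. Finally, $E|I_k-I'_k|\le\pi_k+\pi'_k$ for $k\in J$. ∎

### B.2 Proof of (ii)

Let $\delta_k=V'_k-V_k$. In the first two steps, we suppose that $V_k$ and $V'_k$ have the same integer part for every $k$.

*Step 1: a bound without weights.* Let $E_k$ be the event that $u_k$ falls between $r_k(B_{k-1})$ and $r'_k(B_{k-1})$. Since $\Pr(B_{k-1}=1)=V^F_{k-1}$, we have $\Pr(E_k)=y\,|x/y-x'/y'|$. Here $(x,y)=(V_k^F,V^F_{k-1})$ if $k$ is cross-border, and $(x,y)=(1-V_k^F,1-V^F_{k-1})$ otherwise, with the same notation for $\pi'$. As $x'\le y'$,
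$$\Pr(E_k)=\Big|x-x'+\frac{x'}{y'}(y'-y)\Big|\le|\delta_k|+|\delta_{k-1}|.$$
Outside $E_k$, relation (B.1) holds. In all cases, therefore,
$$|\Delta_k-\Delta_{k-1}|\le|\Delta_{k-1}|-|\Delta_k|+2\cdot1_{E_k}.$$
Summing over $k$ and taking expectations gives
$$W\le4\sum_k|\delta_k|.\tag{B.2}$$

*Step 2: clustering.* Let $k_1<\cdots<k_n$ be the cross-border units, and $k_0=0$. Merge each maximal run of other units into a cluster. If a run starts after unit $l$, none of its units is selected when $B_l=1$. When $B_l=0$, at most one is selected, and it is $k$ with probability $\pi_k/(1-V_l^F)$. We may thus apply Algorithm 1 to the clustered list, and then draw one unit in each selected cluster proportionally to $\pi_k$. This is the two-stage representation of Chauvet (2019, Proposition 2).

By (B.2), the two first-stage samples can be coupled at a cost of at most
$$4\sum_i(|\delta_{k_i-1}|+|\delta_{k_i}|)\le8\sum_i|\delta_{k_i}|+4\sum_i|\pi_{k_i}-\pi'_{k_i}|.$$
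Consider a cluster $u$ with positive totals $\phi$ and $\phi'$. It is selected in both samples with probability at most $\phi$, and we then couple the second-stage draws maximally. This adds at most
$$\phi\sum_{k\in u}\Big|\frac{\pi_k}{\phi}-\frac{\pi'_k}{\phi'}\Big|\le2\sum_{k\in u}|\pi_k-\pi'_k|.$$
Hence $W\le8\sum_i|\delta_{k_i}|+4\|\pi-\pi'\|_1$.

Let $\alpha_{ik}$ be the length of $[V_{k-1},V_k]\cap[i-1,i]$, so that $\sum_k\alpha_{ik}=1$ and $\sum_i\alpha_{ik}=\pi_k$. If $\alpha_{ik}>0$, then $k_{i-1}\le k\le k_i$ and
$$|\delta_{k_i}|\le|\delta_k|+\sum_{k_{i-1}<l\le k_i}|\pi_l-\pi'_l|.$$
Multiplying by $\alpha_{ik}$ and summing over $i$ and $k$, we obtain
$$W\le12\|\pi-\pi'\|_1+8\sum_k\pi_k|\delta_k|.\tag{B.3}$$

*Step 3: the general case.* The design $Chr(\pi)$ is continuous in $\pi$. Indeed, $(C_k)$ is a Markov chain, and $(C_{k-1},C_k)$ is distributed as $(\lfloor V_{k-1}+u\rfloor,\lfloor V_k+u\rfloor)$ with $u$ uniform on $(0,1)$. The probability of a path $(c_k)$ is thus a ratio of continuous functions wherever all the $\Pr(C_k=c_k)$ are positive. It is at most their minimum, which gives continuity elsewhere.

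After removing finitely many points, the segment from $\pi$ to $\pi'$ consists of pieces on which all the integer parts are constant. We apply (B.3) within each piece, noting that the $k$-th probability never exceeds $\max(\pi_k,\pi'_k)$. The result follows by continuity and the triangle inequality. ∎

## Appendix C: Proof of Theorem 1

We may suppose that $L<\infty$. In Section C.1, we build a random vector of probabilities with $d$ levels. Section C.2 shows that, if $L$ is small, the errors in neighbouring parts of the list are centred at nearly independent uniform positions modulo $1$. Each level then adds almost $1$ to the discrepancy, which gives the theorem in Section C.3.

### C.1 A hierarchical population

Let $d,a,g\ge1$, $K\ge2$ and $m\ge2/f$ be integers, and let $M=(Kg)^d$. Suppose that
$$(am^2+2dm)\,(Kg)^d\le n.\tag{C.1}$$

The list begins with $M+1$ *buffers* alternating with $M$ *cells*. Each cell has $am^2$ units of probability $1/m$. Given $x_1,\ldots,x_M\in[0,d)$ and $x_0=x_{M+1}=0$, the $i$-th buffer has $dm$ units which share equally the total $d+x_i-x_{i-1}$. Their probabilities lie in $(0,2/m)$. Just before cell $i$, the cumulated probability is $x_i$ plus an integer.

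These $N_0$ units have total probability $N_0/m$, and $N_0\le n\le N/2$ by (C.1). The other units share $n-N_0/m$ equally, so that each receives at most $2n/N\le f$. The vector therefore belongs to $\mathcal P$.

We arrange the cells as follows.

- A *group* of level $0$ is a cell.
- For $j\ge1$, a *node* of level $j$ consists of $g$ consecutive groups of level $j-1$.
- A group of level $j$ consists of $K$ consecutive nodes of level $j$.

The $M$ cells form one group of level $d$. Each node $v$ receives an independent uniform variable $u_v$ on $[0,1)$, and $x_i$ is the sum of the $u_v$ over the $d$ nodes containing cell $i$. We denote the resulting vector by $\pi(u)$, and we draw $S$ from $p_{\pi(u)}$.

Independently of $(u,S)$ and of the other nodes, each node $v$ *marks* one of its $g$ groups uniformly at random, say $G_v$. For a cell $G=\{l+1,\ldots,l+am^2\}$, let $T(G)=\{l,\ldots,l+am^2\}$. For any other group $G$, let $T(G)$ be the union of the sets $T(G_v)$ over its $K$ nodes.

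Let $\rho(G)$ and $\mu(G)$ be the length and the midpoint of the smallest interval containing $\{e_k:k\in T(G)\}$. Under (H1), we have $\rho(G)\le D$. For two nodes $v,w$ of $G$,
$$\rho(G)\ge|\mu(G_v)-\mu(G_w)|+\tfrac12\{\rho(G_v)+\rho(G_w)\}.\tag{C.2}$$

### C.2 Two lemmas

**Lemma 1.** *For any cell $G$, we have $\rho(G)\ge1-1/m$. Under (H2),*
$$\Pr\{\rho(G)<2-2/m\}\le m\Lambda/a.$$

*Proof.* We work conditionally on $u$. Split the cell into $m$ classes according to $k$ modulo $m$, and take one unit $k$ in each class. The $m$ values $e_{k-1}$ are distinct, and their differences are multiples of $1/m$. They therefore span at least $1-1/m$.

If all these units are selected, the largest of these values is followed by $e_k=e_{k-1}+1-1/m$. Hence $\rho(G)\ge2-2/m$ as soon as $S$ meets every class. Each class has total probability $a$. By (H2) and Chebyshev's inequality, it is missed with probability at most $\Lambda/a$. ∎

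Lemma 1 shows that (H1) and (H2) are incompatible for fixed $D<2$ and large $n$. Cohen et al. (2011) obtained the same threshold for a class of negatively dependent designs.

**Lemma 2.** *Let $G$ be a fixed group with nodes $v_1,\ldots,v_K$. The distribution of $(\mu(G_{v_1}),\ldots,\mu(G_{v_K}))$ modulo $1$ is within total variation distance $2KL/g$ of the uniform distribution on $[0,1)^K$.*

*Proof.* Let $u'$ be obtained from $u$ by redrawing $u_{v_1},\ldots,u_{v_K}$ independently. Changing one $u_v$ only affects the two buffers which border $v$. Thus $\|\pi(u)-\pi(u')\|_1\le2K$.

Given $(u,u')$, draw $(S,S')$ from an optimal coupling of $p_{\pi(u)}$ and $p_{\pi(u')}$. This coupling solves a finite linear program, and can be chosen measurably. Then $E|S\triangle S'|\le2KL$. Use the same marks for both samples, independent of $(u,u',S,S')$.

The *span* of a group consists of its cells and of the buffers between them. The $Kg$ groups which make up $v_1,\ldots,v_K$ have disjoint spans, and each is marked with probability $1/g$. With probability at least $1-2KL/g$, the set $S\triangle S'$ therefore avoids the spans of $G_{v_1},\ldots,G_{v_K}$.

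The vectors $\pi(u)$ and $\pi(u')$ agree on these spans. On the above event, $e'_k-e_k$ is thus constant on each $T(G_{v_i})$, and
$$\mu'(G_{v_i})\equiv\mu(G_{v_i})+u_{v_i}-u'_{v_i}\pmod1,\qquad i=1,\ldots,K.\tag{C.3}$$

The distribution of $S$ given $(u,u')$ depends only on $u$. Hence $(u'_{v_1},\ldots,u'_{v_K})$ is independent of the triple formed by $u$, $S$ and the marks. The vector of right-hand sides in (C.3) is therefore exactly uniform modulo $1$. The vector of left-hand sides has the distribution considered in the lemma. ∎

### C.3 Proof of the three bounds

*Part (i).* Take $d=\lfloor D\rfloor-1$, so that $D<d+2$. Let $\beta_j$ be the largest value, over the groups $G$ of level $j$, of
$$\Pr\{\rho(G)<j+2-2(j+1)/m\}.$$
By Lemma 1, $\beta_0\le m\Lambda/a$.

Now let $G$ have level $j\ge1$. If the fractional parts of the $K$ numbers $\mu(G_v)$ meet every interval $[i/m,(i+1)/m)$, $0\le i<m$, then two of these numbers differ by at least $1-2/m$. By Lemma 2, this fails with probability at most $m(1-1/m)^K+2KL/g$. The mark of $v$ is independent of the values of $\rho$ for its $g$ groups. It follows from (C.2) that
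$$\beta_j\le K\beta_{j-1}+m(1-1/m)^K+2KL/g,$$
and so
$$\beta_d\le K^d\{m\Lambda/a+m(1-1/m)^K+2KL/g\}.$$

We choose successively:

- $m\ge2/f$ such that $d+2-2(d+1)/m>D$;
- $K\ge2$ such that $K^dm(1-1/m)^K\le1/4$;
- $a\ge4K^dm\Lambda$;
- $g=\lceil8K^{d+1}L\rceil\le9K^{d+1}L$.

Then $\beta_d\le3/4$, and the discrepancy exceeds $D$ with positive probability. This contradicts (H1), so (C.1) must fail. In other words,
$$L>\frac1{9K^{d+2}}\Big(\frac n{am^2+2dm}\Big)^{1/d},$$
where $m$, $K$ and $a$ depend only on $D$, $\Lambda$ and $f$.

*Part (ii).* Take $d=\lfloor D\rfloor$ and $a=1$, and define $\beta_j$ with the threshold $j+1-2(j+1)/m$. The first assertion of Lemma 1 gives $\beta_0=0$. Choose $m\ge2/f$ with $d+1-2(d+1)/m>D$. The rest of the argument is unchanged.

*Part (iii).* Take $d=\lfloor8D\rfloor+1$, $m=\lceil2/f\rceil$, $a=1$, $K=2$ and $g=\lceil16L\rceil$. The total variation distance in Lemma 2 is then at most $1/4$.

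The distance to $\mathbb Z$ of the difference of two independent uniform variables has mean $1/4$, and takes its values in $[0,1/2]$. Hence $E|\mu(G_v)-\mu(G_w)|\ge1/8$ for the two nodes of any group. By (C.2) and induction, the group of level $d$ satisfies $E\rho(G)\ge d/8>D$.

Again (C.1) must fail. Since $2\le m\le3/f$ and $g\le17L$,
$$n<(m^2+2dm)(34L)^d\le m^2(68L)^d\le9f^{-2}(68L)^{8D+1}.\qquad∎$$

## Appendix D: Proof of Theorem 2

### D.1 Inclusion probabilities, spread and variance

The function $h$ is continuously differentiable, $|h'|\le3/2$, and $h'$ is $6$-Lipschitz. Each $\Psi_A$ is a product of at most $2d$ factors of the form $h\{\pm(x-a)/R\}$. Consequently,
$$|\Psi_A'|\le3d/R,\qquad|\Psi_A''|\le(12d+9d^2)/R^2\le21d^2/R^2\quad\text{a.e.}\tag{D.1}$$
Also, $\Psi_A=1$ at the points of $\bar A$ at distance at least $R$ from its ends.

At any point, at most one block per level contributes to $\Phi$. By (4.1),
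$$|\Phi'|\le3d^2/R\le(1-f)/2.$$
This gives
$$0\le\tilde\pi_k\le\tfrac32\pi_k,\qquad\tilde\pi_k\le f(3-f)/2<1.\tag{D.2}$$
These bounds only use $|\theta_A|\le1$, a fact needed below.

Since $\Phi(0)=\Phi(n)=0$, the $\tilde\pi_k$ sum to $n$. Since the $\theta_A$ are centred and independent of the grids, $E\tilde\pi_k=\pi_k$. Finally, $|C_k-V_k-\Phi(V_k)|<1$ and $|\Phi|\le(d-1)/2$, which proves (i).

For (ii), the conditional variance of $\sum_kz_kI_k$ given $\Phi$ has mean at most $\sum_k\pi_kz_k^2$, by (3.1). Let $z(x)=z_k$ on $(V_{k-1},V_k]$. The conditional mean is
$$\sum_kz_k\pi_k+\sum_A\theta_A\int_0^nz\,\Psi'_A.$$
The function $h$ is log-concave, so $\Psi_A$ is unimodal and $\int|\Psi_A'|\le2$. Given the grids, the last sum is centred. By the Cauchy-Schwarz inequality, its variance is
$$\frac1{12}\sum_A\Big(\int z\,\Psi'_A\Big)^2\le\frac16\int z^2\sum_A|\Psi'_A|\le\frac{d^2}{2R}\sum_k\pi_kz_k^2.$$
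This proves (ii).

### D.2 Coupling of the offsets

One can pass from any $\pi\in\mathcal P$ to any $\pi'\in\mathcal P$ by transfers between two units, each of size at most $1/2$. The transfers can be chosen to stay in $\mathcal P$ and to have total size $\|\pi-\pi'\|_1/2$. By the triangle inequality and the symmetry of $W$, it suffices to treat one transfer of $\varepsilon\le1/2$ from a unit $l_2$ to a unit $l_1<l_2$.

Then $V'_k=V_k+\varepsilon$ for $l_1\le k<l_2$, and $V'_k=V_k$ otherwise. Let $\alpha=V_{l_1}$ and $\beta=V_{l_2-1}$.

Call a block *split* if its support contains $\alpha$ or $\beta$. Call it *inner* if its parent is split and its support is a nonempty subset of $(\alpha,\beta)$. There are at most two split blocks per level, and each has at most $b+2\le3b$ children with nonempty support. The set $\mathcal A$ of inner blocks thus satisfies
$$|\mathcal A|\le6(d-1)b.\tag{D.3}$$

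The supports of the inner blocks are disjoint. Together with those of the split blocks of level $1$, they cover $[\alpha,\beta]$. To see this, descend from the root through the blocks whose supports contain a given point of $[\alpha,\beta]$. The first one which is not split, if there is one, is inner.

Write
$$\Phi=\Phi_0+\sum_{A\in\mathcal A}\Psi_A\,(\theta_A+\phi_A).$$
Here $\phi_A$ is the sum of the terms of the descendants of $A$, with their common factor $\Psi_A$ removed, and $\Phi_0$ collects the remaining terms. The random function $\phi_A$ is defined on the whole line. It is stationary, because all the grids below $A$ have uniform offsets.

Let $\xi_A=1\{\theta_A<\varepsilon-1/2\}$, and define
$$\Phi^\circ(x)=\Phi_0(x)+\sum_{A\in\mathcal A}\Psi_A(x)\{\theta_A-\varepsilon+\phi_A(x-\varepsilon)\},\qquad\Phi^*=\Phi^\circ+\sum_{A\in\mathcal A}\xi_A\Psi_A.$$

Reveal the grids drawn by the split blocks, from the root downwards. They determine $\mathcal A$ and the functions $\Psi_A$, $A\in\mathcal A$. Given these grids, the $\theta_A$ and $\phi_A$, $A\in\mathcal A$, keep their original distributions, and they are independent of each other and of $\Phi_0$. The map $\theta_A\mapsto\theta_A-\varepsilon+\xi_A$ preserves the uniform distribution. Therefore $\Phi^*$ has the same distribution as $\Phi$.

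Let $\pi^\circ$ and $\pi^*$ be the vectors with cumulated sums $V'_k+\Phi^\circ(V'_k)$ and $V'_k+\Phi^*(V'_k)$. Since $|\theta_A-\varepsilon|\le1$, both satisfy (D.2) with $\pi'$ in place of $\pi$, and both sum to $n$. By convexity,
$$W(p_\pi,p_{\pi'})\le E\,W\{Chr(\tilde\pi),Chr(\pi^\circ)\}+E\,W\{Chr(\pi^\circ),Chr(\pi^*)\}.\tag{D.4}$$

### D.3 Cost of the coupling

Let $Q=16dbR$. Note that $R\ge6$ and $Q\ge96$.

*First term of (D.4).* Let $\delta_k$ be the difference between the cumulated sums of $\pi^\circ$ and $\tilde\pi$. Since $\Phi^\circ=\Phi$ outside $(\alpha,\beta)$, we have $\delta_k=0$ unless $l_1\le k<l_2$. For these units, $\delta_k=\Gamma(V_k)$, where
$$\Gamma(x)=\varepsilon+\Phi^\circ(x+\varepsilon)-\Phi(x)=\varepsilon\Big\{1-\sum_{A\in\mathcal A}\Psi_A(x+\varepsilon)\Big\}+H(x,\varepsilon)-H(x,0)$$
and
$$H(x,s)=\Phi_0(x+s)+\sum_{A\in\mathcal A}\Psi_A(x+s)\{\theta_A+\phi_A(x)\}.$$

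At any $(x,s)$, the expansion of $H$ has at most one nonzero term per level. Each term has a coefficient of absolute value at most $1/2$ and at most $2d$ factors $h$. As in (D.1),
$$|\partial_sH|\le\frac{3d^2}{2R}\le\frac14,\qquad|\partial_x\partial_sH|\le\frac{21d^3}{2R^2}\le\frac12\quad\text{a.e.}$$
The function $\sum_{A\in\mathcal A}\Psi_A$ takes its values in $[0,1]$, and its slope is at most $3d/R\le1/2$ in absolute value. Hence
$$|\Gamma|\le2\varepsilon,\qquad|\Gamma'|\le\varepsilon.$$

Suppose that $x$ lies in the support of an inner block $A$, at distance at least $R+1$ from its ends. The functions $\Psi$ of $A$ and of its ancestors then equal $1$ on $[x,x+\varepsilon]$, and so $\Gamma(x)=0$. On $[\alpha,\beta]$, the function $\Gamma$ therefore vanishes outside a set $Z$ made of at most $2|\mathcal A|$ intervals of length $R+1$ and two intervals of length $b$.

The units whose $V_k$ lies in an interval of length $\lambda$ have total probability at most $\lambda+1$. By (D.3), both the length of $Z$ and $\sum_{k:V_k\in Z}\pi_k$ are at most
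$$12(d-1)b(R+2)+2(b+1)\le Q.$$
It follows that
$$\|\pi^\circ-\tilde\pi\|_1=\sum_k|\delta_k-\delta_{k-1}|\le4\varepsilon+\int_\alpha^\beta|\Gamma'|\le(Q+4)\varepsilon$$
and, by (D.2),
$$\sum_k\max(\tilde\pi_k,\pi_k^\circ)\,|\delta_k|\le\tfrac32(Q+1)\cdot2\varepsilon.$$
By Proposition 2(ii), the first term of (D.4) is at most $(36Q+72)\varepsilon\le37Q\varepsilon$.

*Second term of (D.4).* Outside the two closed intervals of length $R$ at the ends of $\bar A$, the function $\Psi_A$ is locally constant and equal to $0$ or $1$. Let $J$ be the set of units $k$ for which $[V'_{k-1},V'_k]$ meets one of these intervals, for some $A\in\mathcal A$ with $\xi_A=1$.

The set $J$ is a union of at most $2\sum_A\xi_A$ intervals of units, each of total probability at most $R+2$ under $\pi'$. For $k\notin J$, the function $\Phi^*-\Phi^\circ$ is a constant integer on $[V'_{k-1},V'_k]$. Proposition 2(i) and (D.2) give
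$$W\{Chr(\pi^\circ),Chr(\pi^*)\}\le2\{1+3(R+2)\}\sum_{A\in\mathcal A}\xi_A\le9R\sum_{A\in\mathcal A}\xi_A.$$
Given the revealed grids, each $\xi_A$ has mean $\varepsilon$. By (D.3), the second term of (D.4) is at most $54dbR\varepsilon\le4Q\varepsilon$.

Altogether, $W(p_\pi,p_{\pi'})\le41Q\varepsilon=328\,dbR\,\|\pi-\pi'\|_1$, which proves (iii). ∎

## Appendix E: Proof of Theorem 3

In Algorithm 2, take $R=\kappa d^2$ with $\kappa=\max\{6/(1-f),\,1/(2\Lambda-2)\}$. By Theorem 2, (H1) holds with the bound $d+1$, (H2) holds with the given $\Lambda$, and
$$L\le328\,\kappa\,d^3n^{1/d}.\tag{E.1}$$
Part (i) follows from Theorem 1(i) and from (E.1) with $d=\lfloor D\rfloor-1$.

For part (ii), the lower bounds follow from Theorem 1(i) with $D=2$. Since $|V_k-V'_k|\le\|\pi-\pi'\|_1/2$, Proposition 2(ii) gives $L\le8n+12$ for Chromy sampling with any fixed start. The two random starts can be made equal except with probability $\|\pi-\pi'\|_1/(2n)$, and we always have $|S\triangle S'|\le2n$. Hence $L\le8n+13$ for randomized Chromy sampling.

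For part (iii), Theorem 1(iii) and $D\ge1$ give
$$9D\ge\frac{\log(f^2n/9)}{\log(68\ell)}.$$
Conversely, take $d=\lceil5\log n/\log\ell\rceil$, so that $d+1\le7\log n/\log\ell$ and $n^{1/d}\le\ell^{1/5}$. For large $n$, we have $d^3\le(\log n)^3\le\ell^{3/4}$. The bound (E.1) is then at most $328\,\kappa\,\ell^{19/20}$, which is at most $\ell$ for large $n$. ∎
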